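\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newtheorem*{goal}{Goal}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Bad}{\mathcal{X}_{\mathrm{bad}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}{\operatorname{abs}}
\newcommand{\st}{{\triangleright}}

\title{Complete Verification of Neural Network Control Policies Under Persistent Adversarial Perturbation at an Optimal, Dimension-Free Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network policy that controls a physical system must withstand an adversary who acts at every time step. Wang, Weng and Daniel gave a sufficient condition for safety in this setting by enclosing the graph of the policy in one box. We extend their condition to enclosures by $K$ convex sets, with a memory of the last $L$ sets visited, and we prove a converse. If the condition fails, then an additional state perturbation of at most $2/L$ times the state limit drives the enclosed loop out of its constraints. This holds in every dimension, for unstable plants and for discontinuous policies. Safety with margin $\eps$ can therefore be certified in time $K^{\lceil 2/\eps\rceil+1}$ times a polynomial in the remaining data. For piecewise affine policies under state attacks, the certified attack level is within $O(1/L)$ of the true critical level. The memory bound is optimal up to an additive constant. Under the strong exponential time hypothesis, no algorithm has an exponent below $\lceil 2/\eps\rceil-4$.
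\end{abstract}

\section{Introduction}

Neural network policies are sensitive to small changes in their inputs, and feedback can accumulate such changes over time. Static verifiers bound the output of a network over a set of inputs. With branch and bound~\cite{bcrown}, they enclose its graph in a union of convex sets. To certify a control loop, this static information has to be turned into a guarantee over an infinite horizon.

Wang, Weng and Daniel~\cite{wwd} did this for a linear plant with an uncertainty block and an $\ell_\infty$ bounded adversary. Their main theorem combines one box around the policy with absolute sums of impulse responses. It scales well with the order of the plant, but it is only sufficient. Their experiments show a gap between the attack levels they certify and those they can break, and they leave this gap for future work. General methods that close such a gap place a grid on the states or the inputs, at a cost exponential in the dimension.

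In this paper we close the gap without a grid. The certificate records which convex sets the loop visited during the last $L$ steps. If it fails, we obtain many short trajectories that visit the same sets on their overlaps but may be far apart. By convexity, their moving average visits those sets too, and it obeys the dynamics up to an error of order $1/L$. This average is an attack.

\paragraph{Contributions.}
\begin{itemize}
\item We give a safety condition whose case $K=L=1$ contains the main theorem of~\cite{wwd}. It requires neither a stable plant nor a stabilizing gain (Theorems~\ref{thm:sound} and~\ref{thm:base}).
\item Our main result is the converse: memory $\lceil 2/\eps\rceil$ suffices whenever the enclosed loop is safe with margin $\eps$ (Theorem~\ref{thm:conv}). No dimension, decay rate or Lipschitz constant enters this bound.
\item We give an algorithm that returns either a certificate or an attack. For fixed $\eps$ it is polynomial in $K$ and in all dimensions (Theorem~\ref{thm:alg}).
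\item Under standard complexity hypotheses, its exponent is optimal up to an additive $5$, among all algorithms and all certificate formats (Theorem~\ref{thm:lower}). Unconditionally, the memory is optimal up to an additive $3$, and an invariant set can require $K^{\Omega(1/\eps)}$ convex pieces (Section~\ref{sec:case}).
\end{itemize}

\paragraph{Outline.} Section~\ref{sec:form} states the problem. Section~\ref{sec:bound} gives the condition and its converse, and Section~\ref{sec:alg} the algorithms. Section~\ref{sec:case} works out three examples. The theorems are proved in the appendices.

\paragraph{Related works.}
Later sufficient conditions use quadratic constraints~\cite{yin,schwenkel}, interval inclusions~\cite{hara}, or learned storage functions checked by branch and bound~\cite{junnarkar}. These works do not guarantee that a safe loop will be certified. Converse barrier theorems~\cite{ratschan,liu} show that robustly safe systems have certificates, without a dimension-free bound on their size. Robust safety can be verified on a state grid~\cite{asarin,liu17}, which has on the order of $\eps^{-n}$ cells in dimension $n$. With exponentially small margins, robust reachability is PSPACE-complete~\cite{blanc}.

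The use of recent symbols as an abstract state is due to earlier work. Our certificate is an $\ell$-complete approximation in the sense of Moor and Raisch~\cite{moor}, and such models were applied to piecewise affine stability in~\cite{lee}. The closest quantitative results are those of Le Corronc, Girard and Goessler~\cite{corronc} and Zamani, Tkachev and Abate~\cite{zamani}. They also avoid a state grid, but they assume incremental stability and a finite or gridded input set, so that trajectories with the same symbols approach each other. Here such trajectories need not approach each other, and the adversary may have any number of channels.

Averaging staggered finite-horizon solutions is an idea from online convex optimization, namely the averaging fixed horizon control of Lin, Liu, Wierman and Andrew~\cite{afhc}. We use it to repair a spurious counterexample. Our lower bound splits the variables of a formula into blocks, as in~\cite{pw}. We are not aware of an earlier version of Theorem~\ref{thm:conv} or of the matching lower bound.

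\paragraph{Notations.}
Absolute values and the order $\preceq$ act entrywise, $\|\cdot\|$ is the maximum norm, and $\rho(A)$ is the spectral radius. For a stable transfer matrix $\mathbf{\Phi}$ with impulse response $\Phi[t]$, put $\abs(\mathbf{\Phi})=\sum_{t\ge0}|\Phi[t]|$. Convex sets need not be closed.

\section{Problem Formulation}\label{sec:form}

We use the model of~\cite{wwd}. The plant has state $x\in\R^n$ and equations
\begin{align}
x[t+1]&=Ax[t]+Bu[t]+B_ww[t]+B_\delta\delta[t],\qquad x[0]=0,\label{eq:x}\\
y[t]&=Cx[t]+D_ww[t],\label{eq:y}\\
\alpha[t]&=C_\alpha x[t]+D_{\alpha u}u[t]+D_{\alpha w}w[t].\label{eq:a}
\end{align}
The loop is closed by a static policy $u[t]=\pi(y[t])$ and a causal uncertainty block $\boldsymbol\delta=\boldsymbol\Delta(\boldsymbol\alpha)$. An attack of level $w_\infty$ is any sequence with $|w[t]|\preceq\bar w=w_\infty\mathbf 1$. The requirement is that, for every such attack,
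\begin{equation}
|x[t]|\preceq\bar x,\quad |y[t]|\preceq\bar y,\quad |u[t]|\preceq\bar u,\quad |\alpha[t]|\preceq\bar\alpha\qquad\text{for all }t\ge0.\label{eq:req}
\end{equation}

\begin{remark}
The limit $\bar\alpha$ specifies where the description of $\boldsymbol\Delta$ is valid. It adds no constraint if $\bar\alpha\succeq|C_\alpha|\bar x+|D_{\alpha u}|\bar u+|D_{\alpha w}|\bar w$.
\end{remark}

\begin{goal}
Find a condition that implies \eqref{eq:req} and whose failure yields a successful attack that is only slightly stronger than those allowed.
\end{goal}

\section{Closed Loop Boundedness}\label{sec:bound}

We first recall the condition of~\cite{wwd}. We then extend it and state the converse.

\subsection{Stable Plant: the box baseline}

Let $v=(u,w,\delta)$ and $\bar v=(\bar u,\bar w,\bar\delta)$. Let $\mathbf{\Phi}_x,\mathbf{\Phi}_y,\mathbf{\Phi}_\alpha$ be the transfer matrices from $v$ to $x,y,\alpha$.

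\begin{lemma}[{\cite[Theorem 1]{wwd}}]\label{lem:base}
Let $\rho(A)<1$, and suppose that
\begin{enumerate}
\item $|\pi(y)|\preceq\bar u$ whenever $|y|\preceq\bar y$;
\item $|\delta[t]|\preceq\bar\delta$ whenever $|\alpha[t']|\preceq\bar\alpha$ for all $t'\le t$;
\item $\abs(\mathbf{\Phi}_y)\bar v\preceq\bar y$ and $\abs(\mathbf{\Phi}_\alpha)\bar v\preceq\bar\alpha$.
\end{enumerate}
Then \eqref{eq:req} holds with $\bar x=\abs(\mathbf{\Phi}_x)\bar v$.
\end{lemma}

In~\cite{wwd} the lemma is also applied to the residual policy $\pi(y)-K_0y$, where $K_0$ is a stabilizing static gain. In either form it lets every past input take its worst value independently. Example~I shows that it can then fail at every attack level, for every $K_0$, on a loop that tolerates substantial attacks.

\subsection{Arbitrary Plant: improvement}

Let $\mathcal P_1,\dots,\mathcal P_{K_\pi}$ be convex sets of pairs $(y,u)$. Let $\mathcal Q_1,\dots,\mathcal Q_{K_\Delta}$ be convex sets of pairs $(\alpha,\delta)$ with $|\delta|\preceq\bar\delta$. These sets replace the two boxes of Lemma~\ref{lem:base}.

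\begin{definition}
A \emph{step} is a tuple $s=(x,w,y,u,\alpha,\delta)$ that satisfies \eqref{eq:y}, \eqref{eq:a}, $|w|\preceq\bar w$, and
\[
|y|\preceq\bar y\ \Rightarrow\ (y,u)\in\textstyle\bigcup_i\mathcal P_i,\qquad
|\alpha|\preceq\bar\alpha\ \Rightarrow\ (\alpha,\delta)\in\bigcup_j\mathcal Q_j .
\]
It is \emph{safe} if it meets the four limits in \eqref{eq:req}. The set of states $x$ that occur in an unsafe step is denoted by $\Bad$.
\end{definition}

A \emph{mode} is a pair $k=(i,j)$, so there are $K=K_\pi K_\Delta$ modes. Let $\mathcal S_k$ be the set of safe steps with $(y,u)\in\mathcal P_i$ and $(\alpha,\delta)\in\mathcal Q_j$. Each $\mathcal S_k$ is convex, and every safe step lies in one of them. Write $f(s)=Ax+Bu+B_ww+B_\delta\delta$. A \emph{chain} for the word $k_1\cdots k_r$ is a sequence of steps $s_i\in\mathcal S_{k_i}$ whose states satisfy $x_{i+1}=f(s_i)$. It starts at $x_1$ and ends at $f(s_r)$.

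Fix a memory $L\ge1$. Fix also a convex set $\mathcal R$ that contains every state reached by \eqref{eq:x} under inputs $|v[t]|\preceq\bar v$. The choice $\mathcal R=\R^n$ is always allowed. There are two kinds of \emph{nodes} $\omega$, each with a convex set $\X_\omega$.
\begin{itemize}
\item A marked word $\omega=\st k_1\cdots k_r$, with $0\le r\le L$. Here $\X_\omega$ is the set of ends of chains for this word that start at $0$, and $\X_\st=\{0\}$.
\item An unmarked word $\omega=k_1\cdots k_L$. Here $\X_\omega$ is the set of ends of chains for this word that start in $\mathcal R$.
\end{itemize}
The \emph{successor} of $\omega$ by a mode $k$ is obtained by appending $k$. If the result has more than $L$ modes, only its last $L$ modes are kept, unmarked. There are at most $(L+2)K^L$ nodes.

\begin{theorem}\label{thm:sound}
Consider any plant \eqref{eq:x}--\eqref{eq:a}, and suppose that the following conditions hold.
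\begin{enumerate}
\item Policy cover: $(y,\pi(y))\in\bigcup_i\mathcal P_i$ whenever $|y|\preceq\bar y$.
\item Uncertainty cover: for every input of $\boldsymbol\Delta$, we have $(\alpha[t],\delta[t])\in\bigcup_j\mathcal Q_j$ whenever $|\alpha[t']|\preceq\bar\alpha$ for all $t'\le t$.
\item Feedback condition: there is a set $\Omega$ of nodes, containing $\st$, such that for each $\omega\in\Omega$ we have $\X_\omega\cap\Bad=\emptyset$, and each successor $\omega'$ of $\omega$ with $\X_{\omega'}\ne\emptyset$ belongs to $\Omega$.
\end{enumerate}
Then \eqref{eq:req} holds for every attack of level $w_\infty$.
\end{theorem}

\begin{theorem}\label{thm:base}
Under the hypotheses of Lemma~\ref{lem:base}, those of Theorem~\ref{thm:sound} hold with $K=L=1$ and the same limits.
\end{theorem}

We call the policy cover \emph{exact} if its union is the graph of $\pi$ over $|y|\preceq\bar y$. A ReLU network with $N$ hidden neurons has an exact cover with one set per activation pattern. Thus $K_\pi\le2^N$, and $K_\pi$ is polynomial in $N$ when the depth and the number of observations are fixed. Quantizing the output multiplies $K_\pi$ by at most the number of output values. The uncertainty description in Lemma~\ref{lem:base} needs one set, and a bound $\|\delta[t]\|\le\gamma\|\alpha[t]\|$ needs $2\dim\alpha$ sets.

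\subsection{Arbitrary Plant: the converse}

\begin{definition}
An \emph{$\eps$-trajectory} is a sequence of steps $s[0],\dots,s[T]$ with $x[0]=0$ and
\[
|x[t+1]-f(s[t])|\preceq\eps\bar x\qquad(0\le t<T).
\]
The enclosed loop is \emph{$\eps$-safe} if every step of every $\eps$-trajectory is safe.
\end{definition}

For an exact cover, $\eps$-safety says that the actual loop tolerates an additional state perturbation of size $\eps\bar x$ at every step, for all $\boldsymbol\Delta$ satisfying Condition~2. For an inexact cover it says the same about all control actions that the static verifier has not excluded.

\begin{theorem}[Main result]\label{thm:conv}
Assume Conditions 1 and 2 of Theorem~\ref{thm:sound}. If the enclosed loop is $\eps$-safe, then the feedback condition holds for every memory $L\ge2/\eps$ and every allowed $\mathcal R$.
\end{theorem}

The additional perturbation can often be charged to the adversary. Call a level \emph{tolerable} if \eqref{eq:req} holds at that level for every causal $\boldsymbol\Delta$ satisfying Condition~2. Let $w^\star$ be the supremum of the tolerable levels.

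\begin{corollary}\label{cor:level}
Assume Conditions 1 and 2, with an exact policy cover.
\begin{enumerate}
\item[(a)] State attacks. Suppose that $B_wE=I$, $D_wE=0$ and $D_{\alpha w}E=0$ for some matrix $E$. Then the feedback condition holds at no level above $w^\star$, and it holds at every level
\[
w_\infty<w^\star-\frac2L\,\big\|\,|E|\bar x\,\big\| .
\]
\item[(b)] Observation attacks. Suppose that $\rho(A)<1$, that $\alpha$ and $\delta$ are absent, and that $B_wE=0$ and $D_wE=I$ for some $E$. The feedback condition holds at level $w_\infty$ provided that \eqref{eq:req} holds at level $w_\infty+\frac2L\|\sum_{j\ge0}|ECA^j|\bar x\|$ with the state limit lowered to $\bar x-\frac2L\sum_{j\ge0}|A^j|\bar x$.
\end{enumerate}
\end{corollary}

With no assumption on the attack channels, a strict form of the feedback condition characterizes safety with a positive margin.

\begin{corollary}\label{cor:iff}
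Assume Conditions 1 and 2 with closed sets $\mathcal P_i,\mathcal Q_j$. Let $\mathcal R=\R^n$, let $\bar x$ have positive entries, and suppose $0\notin\overline{\Bad}$. The enclosed loop is $\eps$-safe for some $\eps>0$ if and only if, for some $L$, the feedback condition holds with the closure $\overline{\Bad}$ in place of $\Bad$.
\end{corollary}

\section{Algorithms}\label{sec:alg}

In this section $\mathcal R=\R^n$, the data are rational, and the sets $\mathcal P_i,\mathcal Q_j$ are given by strict or weak linear inequalities. Let $\sigma$ be the total bit length of the plant, the limits, the attack level and the longest single one of these sets.

\subsection{Algorithm for Theorem~\ref{thm:sound}}

Algorithm~\ref{alg} builds the smallest candidate for $\Omega$.

\begin{algorithm}[ht]
\caption{Certificate or attack}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} plant, limits, attack level, covers, margin $\eps$
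\STATE $L=\lceil2/\eps\rceil$, $\Omega=\{\st\}$
\WHILE{$\Omega$ contains an unprocessed node $\omega$}
\IF{$\X_\omega\cap\Bad\ne\emptyset$}
\STATE \textbf{return} the attack \eqref{eq:avg} along the stored path from $\st$ to $\omega$
\ENDIF
\STATE Add each successor $\omega'\notin\Omega$ with $\X_{\omega'}\neq\emptyset$ to $\Omega$, with parent $\omega$
\STATE Declare $\omega$ processed
\ENDWHILE
\STATE \textbf{return} the certificate $\Omega$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Assume Conditions 1 and 2. Algorithm~\ref{alg} returns either a certificate for \eqref{eq:req} or an $\eps$-trajectory that ends in an unsafe step. It takes time $K^{L+1}(L\sigma)^{O(1)}$, where $L=\lceil2/\eps\rceil$.
\end{theorem}

\subsection{Attack Algorithm}\label{sec:attack}

Let $\st=\omega_0,\omega_1,\dots,\omega_T$ be a path of nodes with nonempty sets, where $\omega_{t+1}$ is the successor of $\omega_t$ by a mode $k_t$. Suppose that $\X_{\omega_T}$ contains a state $x^*\in\Bad$, and that no earlier set on the path meets $\Bad$.

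For $e=1,\dots,T$, choose one of the chains that define $\X_{\omega_e}$. Index it by time as
\[
s^e[t]\in\mathcal S_{k_t},\qquad \max(0,e-L)\le t<e,
\]
and call its end $x^e[e]$. Choose the last chain so that $x^T[T]=x^*$. For $e>T$, let chain $e$ be a copy of chain $T$, with the same time indices. The attack is
\begin{equation}
s[t]=\frac1L\sum_{e=t+1}^{t+L}s^e[t]\qquad(0\le t<T),\label{eq:avg}
\end{equation}
followed by an unsafe step $s[T]$ with state $x^*$. From one time to the next, one chain leaves the average and one enters. This exchange is the only source of error in the dynamics.

\subsection{Optimality}

The strong exponential time hypothesis (SETH)~\cite{ip} states that for each $\gamma>0$ there is a $d$ such that satisfiability of $d$-CNF formulas in $V$ variables cannot be decided in time $O(2^{(1-\gamma)V})$. Its nondeterministic version (NSETH)~\cite{nseth} states the same for nondeterministic algorithms that accept exactly the unsatisfiable formulas.

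Call a procedure an \emph{$\eps$-verifier} if it accepts every instance whose enclosed loop is $\eps$-safe, and accepts no instance whose actual loop violates \eqref{eq:req}. It may read the network as well as the cover. Algorithm~\ref{alg} is an $\eps$-verifier.

\begin{theorem}\label{thm:lower}
Fix a rational $\eps\in(0,1/3]$ and a number $\gamma>0$. Under SETH, no deterministic $\eps$-verifier runs in time
\[
K^{\lceil2/\eps\rceil-4-\gamma}\,\sigma^{O(1)} .
\]
Under NSETH, no nondeterministic one does. Both statements hold already for ReLU network policies, with $A=0$ and no uncertainty block.
\end{theorem}

The second statement applies to any sound certificate format, including matrix inequalities and neural barrier functions. Under NSETH, some $\eps$-safe loops have no certificate in that format that can be checked within this time.

\section{Case Study}\label{sec:case}

The following examples are analytic and use no complexity hypothesis. None has an uncertainty block.

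\subsection{Example I: Comparison with the box baseline}

Let $x[t]=(u[t-1],u[t-2])$ and $y=x_1+x_2+w$. Let $\pi(y)=1$ for $y<1/2$, $\pi(y)=0$ for $1/2\le y\le3/2$, and $\pi(y)=y$ for $y>3/2$.

\paragraph{The baseline certifies no level.}
A gain $K_0=-c$ gives the characteristic polynomial $z^2+cz+c$, which is stable exactly when $-1/2<c<1$. The impulse response from the residual input to $y$ begins with $0,\,1,\,1-c,\,-c(2-c)$. Its absolute sum is at least $2-c+|c|\ge2$. Lemma~\ref{lem:base} therefore needs $\bar y\ge2\bar u_0$, where $\bar u_0$ bounds $|\pi(y)+cy|$ on $|y|\le\bar y$. Taking $y=0$ gives $\bar u_0\ge1$, so $\bar y\ge2$. Taking $y=\bar y$ then gives $\bar u_0\ge(1+c)\bar y>\bar y/2$, a contradiction.

\paragraph{Memory three reaches the critical level.}
Let $w_\infty<1/2$, $\bar x=(1,1)$, $\bar u=1$ and $\bar y=3/2$. Use the exact cover with two modes, named by the value of $u$. After the modes $01$, $11$ or $\st1$ we have $y>1/2$, so mode $1$ cannot follow. With $L=3$, every $\X_\omega$ is therefore contained in $\{(0,0),(1,0),(0,1)\}$. None of these states is in $\Bad$, so Theorem~\ref{thm:sound} applies.

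If $w_\infty>1/2$, take $w[0]=0$ and $w[t]=w_\infty$ afterwards. Then $u[0]=1$ and $u[t]=u[t-1]+u[t-2]+w_\infty$ for $t\ge1$, which diverges.

\subsection{Example II: The memory bound is sharp}

Suppose $(L+3)\eps<2$, and put $a=1-\eps$, so that $(L+1)\eps<2a$. Choose nonzero levels $c_1,\dots,c_{L+1}\in[-a,a]$ more than $\eps$ apart. Let $x[t+1]=u[t]\in\R^2$ and $y=x$, with all limits equal to $1$, and let
\[
\pi(x)=\begin{cases}
(c_{j+1},x_2)&\text{if }x_1=c_j,\ j\le L,\ |x_2|\le a\quad(\text{mode }j),\\
(2,2)&\text{if }x_1=c_{L+1},\ x_2\ge a,\\
(c_1,-a)&\text{otherwise}\quad(\text{reset}).
\end{cases}
\]
Splitting the reset region into $O(L)$ convex sets gives an exact cover.

A perturbation of size $\eps$ cannot move $x_1$ from one level to another. An $\eps$-trajectory thus has $x_1=c_{L+1}$ only after a reset followed by the modes $1,\dots,L$. At that time $x_2\le-a+(L+1)\eps<a$. Hence $\|u\|\le a$ and $\|x\|\le1$ throughout, and the loop is $\eps$-safe.

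The unperturbed trajectory forces the unmarked node $12\cdots L$ into $\Omega$. Every allowed $\mathcal R$ contains $(c_1,a)$, and the chain from that state ends at $(c_{L+1},a)\in\Bad$. So the feedback condition fails. In Theorem~\ref{thm:conv}, the memory $\lceil2/\eps\rceil$ therefore cannot be replaced by $\lceil2/\eps\rceil-4$.

\subsection{Example III: Many convex sets are needed}

Let $\eps<1/3$ and $\ell=\lceil1/(3\eps)\rceil-1$. The plant is a delay line with blocks $r_1,\dots,r_\ell\in\R^b$:
\[
r_1[t+1]=u[t],\qquad r_{j+1}[t+1]=r_j[t],\qquad y=(r_\ell,w).
\]
Here $w\in\R^b$, and $w_\infty$ and all limits equal $1$. If some entry of $r_\ell$ equals $1/3$, the policy outputs $2\cdot\mathbf1$. Otherwise it outputs $u_i=2/3$ when $w_i>0$ and $u_i=0$ when $w_i\le0$.

Cover the graph by the $2^b$ sets $\{u=c\}$ with $c\in\{0,2/3\}^b$, and the $b$ sets $\{r_{\ell,i}=1/3,\ u=2\cdot\mathbf1\}$. Along an $\eps$-trajectory, each state entry stays within $\ell\eps<1/3$ of $0$ or $2/3$. The enclosed loop is therefore $\eps$-safe.

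All states in $\{0,2/3\}^{b\ell}$ are reachable. The midpoint of any two has an entry $1/3$, which leads to a violation. If an invariant set proving \eqref{eq:req} is a union of convex sets, there must be at least $2^{b\ell}\ge(K/2)^{\ell}$ of them.

\section{Conclusions and Future Works}

With $K$ convex sets and memory $L$, the condition of Wang, Weng and Daniel becomes necessary up to a perturbation of relative size $2/L$. This rate is independent of the dimension and is sharp. Under SETH, the best exponent of $K$ for verification with margin $\eps$ is $2/\eps+O(1)$.

These are worst-case results. The number $K$ can be exponential in the size of the network, and a state grid can be cheaper in low dimension. We have not tested Algorithm~\ref{alg} on trained policies. It would be useful to refine the cover and the memory only along failing paths, and to identify policies for which much less memory suffices.

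\section*{Appendix A: proofs of the upper bounds}

\subsection*{Proof of Theorem~\ref{thm:sound}}

Let $s[t]$ collect the signals of the actual loop at time $t$. We show by induction that each $s[t]$ is a safe step, lying in some $\mathcal S_{k_t}$, and that the node $\omega_t$ reached from $\st$ by $k_0,\dots,k_{t-1}$ belongs to $\Omega$.

Suppose this holds at all times before $t$. If $t\le L$, the past steps form a chain from $0$ to $x[t]$. If $t>L$, the last $L$ steps form a chain from $x[t-L]$ to $x[t]$. Moreover $x[t-L]\in\mathcal R$, because safe steps satisfy $|v|\preceq\bar v$. In both cases $x[t]\in\X_{\omega_t}$.

Thus $\omega_t$ is either $\st$ or a successor of $\omega_{t-1}\in\Omega$ with a nonempty set. Condition~3 gives $\omega_t\in\Omega$ and $x[t]\notin\Bad$. All earlier values of $\alpha$ are within their limit, so Conditions 1 and 2 show that $s[t]$ is a step. Its state is not in $\Bad$, so it is safe. \qed

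\subsection*{Proof of Theorem~\ref{thm:base}}

Take $\mathcal P_1=\{|y|\preceq\bar y,\ |u|\preceq\bar u\}$ and $\mathcal Q_1=\{|\alpha|\preceq\bar\alpha,\ |\delta|\preceq\bar\delta\}$. Conditions 1 and 2 then hold. Let $\mathcal R$ be the set of finite sums $\sum_jA^j[B\ B_w\ B_\delta]v_j$ with $|v_j|\preceq\bar v$, and let $\Omega$ contain all nodes. The set $\mathcal R$ is convex, contains $0$, and is preserved by safe steps. Hence it contains every $\X_\omega$.

Consider a step with $x\in\mathcal R$. The triangle inequality gives $|x|\preceq\abs(\mathbf{\Phi}_x)\bar v=\bar x$ and $|y|\preceq\abs(\mathbf{\Phi}_y)\bar v\preceq\bar y$. Therefore $(y,u)\in\mathcal P_1$ and $|u|\preceq\bar u$. It follows that $|\alpha|\preceq\abs(\mathbf{\Phi}_\alpha)\bar v\preceq\bar\alpha$. The step is safe, so $\mathcal R\cap\Bad=\emptyset$. \qed

\subsection*{Proof of Theorem~\ref{thm:conv}}

Every state occurs in some step: take $w=0$ and $u=\pi(y)$, and let $\delta$ be the output of $\boldsymbol\Delta$ at time $0$ for the resulting $\alpha$. Consequently
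\begin{equation}
x\notin\Bad\ \Longrightarrow\ |x|\preceq\bar x.\label{eq:notbad}
\end{equation}

Let $\Omega$ be the set of nodes reachable from $\st$ through nodes with nonempty sets. It has the closure property in Condition~3. If Condition~3 fails, some $\X_\omega$ with $\omega\in\Omega$ must therefore meet $\Bad$. A shortest path to such a node has the properties assumed in Section~\ref{sec:attack}. We show that the sequence constructed there is a $(2/L)$-trajectory. Since its last step is unsafe, this contradicts $\eps$-safety. The case $T=0$ is immediate, so let $T\ge1$.

\emph{The averages are steps.} Let $t<T$ and $t+1\le e\le t+L$. Then $e'=\min(e,T)$ satisfies $e'-L\le t<e'$. So $s^e[t]$ is defined and lies in $\mathcal S_{k_t}$. By convexity, $s[t]\in\mathcal S_{k_t}$.

\emph{The initial state is zero.} The chains with $e\le L$ come from marked words and start at $0$. Hence $x[0]=0$.

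\emph{The error in the dynamics is small.} For $0\le t<T$, linearity of $f$ and \eqref{eq:avg} give
\[
f(s[t])=\frac1L\sum_{e=t+1}^{t+L}x^e[t+1],\qquad
x[t+1]=\frac1L\sum_{e=t+2}^{t+L+1}x^e[t+1].
\]
The second formula also holds for $t+1=T$, because each of its terms is then $x^*$. Subtracting,
\begin{equation}
x[t+1]-f(s[t])=\frac{x^{t+L+1}[t+1]-x^{t+1}[t+1]}{L}.\label{eq:kick}
\end{equation}
If $t+1=T$, both states on the right equal $x^*$ and the error is zero. If $t+1<T$, the first is the state of a safe step. The second lies in $\X_{\omega_{t+1}}$, which does not meet $\Bad$, so \eqref{eq:notbad} applies to it. Both are thus bounded in absolute value by $\bar x$, and $|x[t+1]-f(s[t])|\preceq2\bar x/L$. \qed

\subsection*{Proof of Corollary~\ref{cor:level}}

By Theorem~\ref{thm:sound}, the feedback condition holds only at tolerable levels. Suppose it fails at level $w_\infty$. Theorem~\ref{thm:conv} gives a $(2/L)$-trajectory, which we cut at its first unsafe step $T$. Put $\xi[t]=x[t+1]-f(s[t])$ for $t<T$, and $\xi[T]=0$.

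The cover is exact, so $u[t]=\pi(y[t])$ for $t<T$. The same holds at time $T$ unless $y[T]$ already violates its limit. Define a causal block that returns $\delta[t]$ at each time $t<T$ at which its input history is $\alpha[0],\dots,\alpha[t]$, and that otherwise agrees with $\boldsymbol\Delta$. This block satisfies Condition~2.

(a) With this block, the attack $w+E\xi$ reproduces the violation in the actual loop. Its level is at most $w_\infty+\frac2L\|\,|E|\bar x\|$. This number is therefore at least $w^\star$.

(b) Put $\zeta[t]=\sum_{j<t}A^j\xi[t-1-j]$, $x'=x-\zeta$ and $w'=w+EC\zeta$. Then $(x',u,w')$ satisfies \eqref{eq:x}, and $Cx'+D_ww'=y$. We have obtained an actual trajectory with the same observations, at the level stated in (b). By hypothesis, its observations and controls meet their limits, and $|x[T]|\preceq|x'[T]|+|\zeta[T]|\preceq\bar x$. So step $T$ is safe, a contradiction. \qed

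\subsection*{Proof of Corollary~\ref{cor:iff}}

Suppose the enclosed loop is $\eps$-safe, and let $L\ge2/\eps$. If the strict condition fails, repeat the proof of Theorem~\ref{thm:conv} with $x^*\in\overline{\Bad}$. Here $T\ge1$, and the last error in \eqref{eq:kick} is zero. We may therefore replace $x[T]=x^*$ by a point of $\Bad$ within $\eps\bar x$ of it. This contradicts $\eps$-safety.

Conversely, suppose the strict condition holds. Define $\X^\eps_\omega$ like $\X_\omega$, but allow an error of at most $\eps\bar x$ after each step of a chain. The sets $\mathcal S_k$ are compact. Hence the sets $\X^\eps_\omega$ are compact and decrease to $\X_\omega$ as $\eps\downarrow0$. The strict condition consists of finitely many statements $\X_\omega\cap\overline{\Bad}=\emptyset$ and $\X_{\omega'}=\emptyset$. By compactness, all of them hold for the enlarged sets once $\eps$ is small. The induction for Theorem~\ref{thm:sound}, applied with these sets, shows that every step of an $\eps$-trajectory is safe. \qed

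\subsection*{Proof of Theorem~\ref{thm:alg}}

Correctness follows from Theorem~\ref{thm:sound} and the proof of Theorem~\ref{thm:conv}.

The chains for a node are the solutions of a system of strict and weak linear inequalities of size $(L\sigma)^{O(1)}$. Such a system can be solved in polynomial time. A state lies in $\Bad$ exactly when one of the following holds:
\begin{itemize}
\item an entry of $x$ violates its limit;
\item for some $|w|\preceq\bar w$, an entry of $y$ violates its limit;
\item for some $|w|\preceq\bar w$, some $i$ and some $u$ with $(y,u)\in\mathcal P_i$, an entry of $u$ or $\alpha$ violates its limit.
\end{itemize}
Each case is a linear system once the entry, its sign and $i$ are fixed. Processing a node, including its $K$ successors, thus takes time $K(L\sigma)^{O(1)}$. There are at most $(L+2)K^L$ nodes. The length $T$ of the attack is smaller than this number, and each of its steps averages $L$ vectors of polynomial bit length. \qed

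\section*{Appendix B: the hard instances}

This appendix proves Theorem~\ref{thm:lower}. Put $\ell=\lceil2/\eps\rceil-4\ge2$ and $a=1-\eps$. Since $(\ell+3)\eps<2$, we can fix a rational $\theta\in(0,1/6)$ with
\begin{equation}
(\ell+3)\eps+(\ell+4)\theta<2.\label{eq:theta}
\end{equation}
Note that $\eps+\theta<a-\theta$. Take a $d$-CNF formula with $M=O(V^d)$ clauses. After adding fewer than $\ell$ unused variables, we may assume $V=\ell b$.

\paragraph{A queue machine.}
A configuration is $(r_0,r_1,\dots,r_\ell)$, with a control state $r_0\in\{\pm1\}^{b'}$ and data blocks $r_j\in\{\pm1\}^b$ for $j\ge1$. A move reads the \emph{codeword} $c=(r_0,r_\ell)$ and computes from it a pair $(r_0',r_1')$. The next configuration is $(r_0',r_1',r_1,\dots,r_{\ell-1})$. A \emph{pass} of $\ell$ moves reads and rewrites each data block once.

The data encode an assignment. In pass $i\le M$, the machine copies the data and evaluates clause $i$. If all clauses hold, it enters an alarm state. Otherwise it uses pass $M+1$ to add one to the assignment modulo $2^V$, and starts again. The control stores the position, the pass number and two flags, so we can take $2^{b'}=O(\ell M)$. Unused control states get arbitrary moves. The alarm is reached if and only if the formula is satisfiable.

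\paragraph{Plant and policy.}
Let $n=b'+V$, and write $x=(r_0,\dots,r_\ell)\in\R^n$. The plant is $x[t+1]=u[t]$, $y=x$. There is one more scalar control $u'$, which does not enter the plant. All limits equal $1$.

Let $Jx=(0,0,r_1,\dots,r_{\ell-1})$. For a codeword $c$, put $g_c=(r_0',r_1',0,\dots,0)$. Introduce one extra index $*$, and let $g_*\in\{\pm1\}^n$ be the initial configuration. Define
\[
h_c(x)=\max\{\|(r_0,r_\ell)-ac\|,\ \|x\|-a\},\qquad h_*(x)=\|x\|.
\]
For every index $c$, including $*$, put $\phi_c=\max\{0,1-h_c/\theta\}$. These functions take values in $[0,1]$ and have disjoint supports, because $2\theta<a$. The policy is
\[
u=\operatorname{clip}_{[-a,a]}\Big(Jx+a\sum_c\phi_c(x)g_c\Big),\qquad u'=2\sum_{c\text{ alarm}}\phi_c(x).
\]
The clipping acts entrywise, and the last sum is over codewords whose control state is the alarm. Maxima, absolute values and clipping are computed exactly by ReLU units, so this is a ReLU network.

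In the actual loop $x[1]=ag_*$. From then on, $x[t]/a$ follows the machine exactly. If the formula is satisfiable, then eventually $u'=2$, and \eqref{eq:req} fails.

\paragraph{The cover.}
For each index $c$, let $\mathcal P_c$ be given by
\[
h_c(x)\le\theta,\qquad\|u\|\le a,\qquad\|u-Jx-\tau ag_c\|\le\theta\ \text{ for some }\tau\in[0,1],
\]
together with $u'\in[0,2]$ for alarm codewords and $u'=0$ otherwise. Add one \emph{idle} set, on which $\|u\|\le a$, the control block of $u$ is zero, and $u'=0$.

If $\phi_c(x)>0$, the vector being clipped has norm at most $a+\theta$. Clipping moves it by at most $\theta$, so the point of the graph lies in $\mathcal P_c$ with $\tau=\phi_c(x)$. If all $\phi_c(x)$ vanish, the point lies in the idle set. These sets therefore cover the graph.

Eliminating $\tau$ describes each set by $O(n^2)$ linear inequalities. For fixed $\eps$ and $d$, we have
\[
K=2^{b+b'}+2=2^{V/\ell}V^{O(1)},\qquad\sigma=V^{O(1)}.
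\]
The cover and the list of nonzero network weights can be written in time $KV^{O(1)}$.

\paragraph{Unsatisfiable formulas give $\eps$-safe loops.}
Suppose that an $\eps$-trajectory has its first unsafe step at time $T$. All sets of the cover have $\|u\|\le a$, so $\|x[t]\|\le a+\eps=1$ for $t\le T$. Each of these steps therefore uses a set of the cover. Fix that set and, where applicable, its coefficient $\tau$. The only possible violation is $u'[T]>1$, so step $T$ uses an alarm codeword. We show that the machine reaches this codeword.

Suppose that step $t$ uses a codeword $c$. Every entry of $r_0[t]$ has magnitude at least $a-\theta>\eps+\theta$, with the sign prescribed by $c$. Thus $t\ge1$, and step $t-1$ is not idle. Let step $t-1$ have index $c'$ and coefficient $\tau$. Then $r_0[t]$ is within $\eps+\theta$ of the control block of $\tau ag_{c'}$. It follows that $c$ has the control state written by $g_{c'}$, and that
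\begin{equation}
\tau a\ge a-\eps-2\theta.\label{eq:amp}
\end{equation}
Going back from $T$, we find a time $t_0$ with index $*$ such that the steps $t_0+1,\dots,T$ all use codewords. Inequality \eqref{eq:amp} holds at each of the steps $t_0,\dots,T-1$.

Let $t_0<t\le T$. An entry of $r_\ell[t]$ was written at step $\max(t_0,t-\ell)$ as $\pm\tau a$, and has only been shifted since. It has undergone at most $\ell$ transitions, each with error at most $\eps+\theta$. If it was written at $t_0$, the term $Jx[t_0]$ adds at most another $\theta$. Multiply the entry by the sign that was written. The result is at least
\[
(a-\eps-2\theta)-\ell(\eps+\theta)-\theta>-(a-\theta),
\]
where the inequality is \eqref{eq:theta}. A codeword with the opposite sign would require the result to be at most $-(a-\theta)$. So every data bit is read as it was written.

By induction, the codewords at times $t_0+1,\dots,T$ are those of the machine started from $g_*$. The machine reaches the alarm, and the formula is satisfiable. For an unsatisfiable formula, the enclosed loop is therefore $\eps$-safe.

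\paragraph{Running time.}
An $\eps$-verifier accepts this instance exactly when the formula is unsatisfiable. We may assume $\gamma\le1$. If the verifier ran in time $K^{\ell-\gamma}\sigma^{O(1)}$, the total time, including the construction, would be $2^{(1-\gamma/\ell)V}V^{O(1)}$. The saving $\gamma/\ell$ does not depend on $d$. This contradicts SETH for a deterministic verifier and NSETH for a nondeterministic one. \qed

\end{document}
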